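\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{The Limit of Decentralized Caching in Poisson Networks\\ with Large SIC Capability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much content a cache-enabled Poisson network can deliver when the placement, the channel codes and the decoder are all free. Each base station (BS) stores $K$ files' worth of data, and a typical user must receive its file at $R$ nats per channel use. At most $M$ BSs serve the user, where $M$ is the successive interference cancellation (SIC) capability, and all others act as Gaussian noise. The network is interference-limited, slots are long, and BSs do not know the channel phases.
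First, we consider placements that are i.i.d.\ across BSs and code each file separately. As $M\to\infty$, the optimal successful transmission probability is the total popularity of the $KM\varphi(R)$ most popular files, up to a vanishing error. The function $\varphi$ is explicit. Above a critical rate it equals $re^{1-r}$, where $r=2R/(\alpha-2)$ and $\alpha$ is the path loss exponent. The limit is achieved by randomly placed coded subfiles, rank-dependent rates and SIC, and the converse covers all codes and decoders.
Then, we allow placements that code across files and know the user's location and channel magnitudes. They raise the number $KM\varphi(R)$ by a factor less than $e$, and not at all above a second explicit rate.
Finally, we find the exact limit when only the $M$ nearest BSs may serve. The number of deliverable files is again linear in $M$, whereas it stays bounded in $M$ under the designs of Jiang and Cui.
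\end{abstract}

\section{Introduction}

Caching at base stations (BSs) moves content close to users, but a single cache holds only a small part of a library. A user can reach more content by drawing on several BSs. In \cite{BG,CJW}, entire files are placed at random in a Poisson network, and the caching probabilities are optimized. In \cite{Wen}, random caching is combined with non-coherent joint transmission and BS silencing.

File partitioning gives finer control of the storage. In \cite{Chen}, uncoded subfiles are sent simultaneously and separated by successive interference cancellation (SIC). Jiang and Cui \cite{JC} study coded and uncoded partitioning with cache size $K$ and at most $M$ SIC stages. Under an independence approximation, they show that their best coded design stores $KM$ files when the file size tends to zero, and $K$ files when it tends to infinity. Intermediate sizes are handled by a knapsack algorithm. Xu and Tao \cite{XT} optimize offloaded traffic and ergodic rate for a similar design. Note that these works optimize the parameters of a chosen scheme. They do not bound what other schemes could achieve.

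On the physical layer, Zhang and Haenggi \cite{ZH} analyze power-ordered SIC in Poisson networks. They show that it is insensitive to the fading law, and that its low-rate aggregate throughput is at most $\alpha/2-1$ nats, where $\alpha$ is the path loss exponent. Joint decoding in Poisson networks is studied in \cite{BET}. Neither work involves storage. Converse bounds with transmitter caches are known for finite networks at high signal-to-noise ratio, e.g., \cite{STS}. For one file and a fixed channel, our problem resembles the multiple access diamond channel \cite{KLC}, where the main obstacle to a converse is that the transmitters can correlate their signals.

The question behind \cite{JC} is how communication, caching and computation capabilities together limit content delivery. We answer it for large $M$ and every fixed file rate $R$. As in \cite{JC}, we consider one typical user in an interference-limited network, and the BSs have no phase information. The contributions are as follows.

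\begin{itemize}
\item First, we consider decentralized placements, i.e., those that are i.i.d.\ across BSs and code each file separately. The optimum over all such placements, serving sets, codes and decoders is asymptotically the popularity of the top $KM\varphi(R)$ files, with $\varphi$ explicit (Theorem~\ref{thm:dec}). It is attained by SIC, and each BS needs to know only its rank in received power.

\item Then, we remove all restrictions on the placement. The number of deliverable files grows by a factor of at most $(\alpha/2)^{2/(\alpha-2)}<e$. Above an explicit rate it does not grow, so the decentralized SIC scheme is asymptotically optimal among all schemes of the model (Theorem~\ref{thm:gen}).

\item Finally, we determine the limit when the serving BSs must be among the $M$ nearest (Theorem~\ref{thm:near}). It is linear in $KM$, and joint decoding attains it with no fading information at the BSs. In contrast, the designs of \cite{JC} deliver $O(K)$ files however large $M$ is (Lemma~\ref{lem:sat}).
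\end{itemize}

The converse has two main steps. The first shows that correlated signals are useless when $M$ is large. It applies length-squared sampling \cite{FKV} for the purpose that wringing serves in \cite{Ahl}, followed by a standard change of measure \cite{PPV}. The second is a scale-invariant inequality that treats all serving sets and all storage distributions at once. For unrestricted placements we also charge one set of caches to many requests, as in \cite{MN}.

\section{System Model and Performance Metric}

\subsection{Network Model}

The BSs form a homogeneous Poisson point process (PPP) in the plane, and the user is at the origin. All nodes have one antenna, and thermal noise is neglected. The path loss exponent is $\alpha>2$, and we write
\[
\beta=\alpha/2,\qquad \gamma=\beta-1,\qquad \delta=1/\beta .
\]
BS $i$ is at distance $d_i$ and has an independent fading coefficient $h_i\sim\mathcal{CN}(0,1)$, which is constant over a slot of $L$ channel uses. Its gain is $g_i=|h_i|^2d_i^{-\alpha}$ and its phase is $\psi_i=\arg h_i$. We label the BSs so that $g_1>g_2>\cdots$, and call $i$ the \emph{rank}.

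The files $F_1,\dots,F_N$ are independent and uniform, with $S$ bits each. The \emph{file rate} is $R=S\ln2/L$. We fix $R$, let $L\to\infty$, and ignore rounding to whole bits. File $n$ is requested with probability $a_n$, where $a_1\ge\cdots\ge a_N$. For real $D$, let $\Pi(D)=\sum_{n\le\min\{D,N\}}a_n$. Since $a_n$ is nonincreasing,
\begin{equation}\label{eq:Pi}
0\le\Pi(D')-\Pi(D)\le \lfloor D'\rfloor/\lfloor D\rfloor-1,\qquad D'\ge D\ge1 .
\end{equation}

\subsection{Caching Designs}

The \emph{state} $E$ consists of the BS locations, the fading magnitudes and any randomness used by the scheme. The state, the phases and the files are independent. Each BS has a cache of size $K\ge1$ (in files). We consider two classes of placements.
\begin{itemize}
\item \emph{General placement:} The cache content $Z_i$ is any function of the library and of $E$ that takes at most $2^{KS}$ values for each $E$.
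\item \emph{Decentralized placement:} The BSs draw i.i.d.\ types $\omega_i$, independently of the locations and the fading. For each $n$, BS $i$ stores an arbitrary function of $(F_n,\omega_i)$ that takes at most $2^{s_n(\omega_i)S}$ values given $\omega_i$, where $\sum_ns_n(\omega_i)\le K$.
\end{itemize}
Most-popular caching, independent random caching and both designs of \cite{JC} are decentralized.

\subsection{File Transmission and Reception}

When file $n$ is requested, a serving set $\B_n$ of at most $M$ BSs is chosen as a function of $E$. Each $i\in\B_n$ sends a vector $\mathbf x_i\in\mathbb C^L$ with $\|\mathbf x_i\|^2\le L$, which is any function of $(Z_i,n,E)$. The other BSs send independent Gaussian signals to their own users. Thus the user receives
\[
\mathbf Y=\sum_{i\in\B_n}\sqrt{g_i}\,e^{\mathrm j\psi_i}\mathbf x_i+\mathbf V,\qquad
\mathbf V\sim\mathcal{CN}\big(0,I(\B_n)\mathsf I\big),\qquad I(\B)=\sum_{i\notin\B}g_i .
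\]
Its estimate $\hat F_n$ is any function of $\mathbf Y$, $n$, $E$ and the phases.

An SIC receiver with $M$ stages is a special case, and following \cite{JC} we call $M$ the SIC capability. The model also allows silencing, joint transmission, rate splitting and joint decoding within $\B_n$. It does not allow the BSs to adapt to the phases.

\subsection{Performance Metric}

The successful transmission probability of a scheme is $\sum_na_n\Pr[\hat F_n=F_n]$. For a class of schemes, we take the supremum over the class and then $\limsup_{L\to\infty}$. This defines $q^{\rm d}$ for decentralized placements and $q^{\rm g}$ for general placements. It defines $q^{\rm n}$ for general placements with every $\B_n$ contained in the set of the $M$ nearest BSs.

Throughout, $\alpha$ and $R>0$ are fixed. The symbol $o(1)$ denotes a term that vanishes as $M\to\infty$, \emph{uniformly in $N$, $K$ and $(a_n)$}. We write w.h.p.\ for ``with probability $1-o(1)$''.

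By the mapping theorem \cite{King}, the points $g_i^{-\delta}$ form a homogeneous PPP on $(0,\infty)$; see also \cite{ZH}. A common factor in the gains has no effect, so we take
\[
g_i=t_i^{-\beta},\qquad (t_i)\text{ a PPP of rate }M\text{ on }(0,\infty).
\]
For i.i.d.\ marks $z_i$, Campbell's formulas give
\begin{equation}\label{eq:camp}
\E\frac1M\sum_i\chi(t_i,z_i)=\int_0^\infty\E\chi(t,z_1)\,dt,\qquad
\mathrm{Var}\frac1M\sum_i\chi(t_i,z_i)=\frac1M\int_0^\infty\E\chi(t,z_1)^2dt .
\end{equation}
Let $I_m=\sum_{i>m}g_i$. Since $t_M\to1$, \eqref{eq:camp} gives $I_M/M\to1/\gamma$ in probability. Every serving set satisfies $I(\B)\ge I_M$.

\section{Performance Analysis and Optimization of Decentralized Caching}

In this section, we first state the optimal performance. Then, we describe a scheme that attains it, and give the two lemmas behind the converse.

\subsection{Optimal Performance}

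For $y\in(0,1)$, define
\begin{equation}\label{eq:par}
\theta=1-y^\beta,\quad b=\max\{1,\beta(1-y)\},\quad p=\frac{y}{b-1+y},\quad
\nu=\frac{\gamma pb}{p+(1-p)y^{-\gamma}},\quad z_0=\Big(\frac{b^\beta}{\theta}\Big)^{1/\gamma}.
\end{equation}
If $y\ge1-\delta$, then $b=p=1$ and $\nu=\gamma$. If $y\le1-\delta$, then
\[
p=\frac{y}{\gamma(1-y)}\le1,\qquad \nu=\frac{\beta y}{1+(1-p)(y^{-\gamma}-1)},
\]
and both increase with $y$. Hence $\nu-\ln\theta$ increases continuously from $0$ to $\infty$. The \emph{parameters of rate $R$} are the values \eqref{eq:par} at the unique $y$ with
\begin{equation}\label{eq:R}
R=\nu-\ln\theta .
\end{equation}
With these parameters, we define the positive continuous functions
\[
c(R)=p\,\nu z_0,\qquad \varphi(R)=R/c(R).
\]

\begin{Thm}[Optimal Decentralized Caching]\label{thm:dec}
For every $\alpha>2$ and $R>0$, as $M\to\infty$,
\[
q^{\rm d}=\Pi\big(KM\varphi(R)\big)+o(1).
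\]
\end{Thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Theorem~\ref{thm:dec} shows that storage and computation matter only through the product $KM$, at every file rate. The point $y=1-\delta$ corresponds to the critical rate $R_0=\gamma-\ln\big(1-(1-\delta)^\beta\big)$, and
\[
\varphi(R)=\frac R\gamma\,e^{1-R/\gamma},\qquad R\ge R_0 .
\]
As $R\to0$, we have $R\sim(\beta+1)y^\beta$, and $\varphi(R)$ grows in proportion to $R^{-2/\alpha}$. Thus, for small files, the network delivers far more than the $KM$ files that the designs of \cite{JC} can store.

\subsection{Achievability}\label{sec:ach}

With the parameters of rate $R$, let $c_0=\nu z_0$, $\tau_1=1/(pb)$, $\tau_0=y\tau_1$, and
\[
\sigma(t)=\begin{cases}\gamma/t,&t\le\tau_0,\\[2pt]
\gamma\big/\big(pt+(1-p)\tau_0^{-\gamma}t^\beta\big),&t>\tau_0 .\end{cases}
\]
The scheme is as follows.
\begin{itemize}
\item \emph{Placement:} For each of the top $KM\varphi(R)$ files, each BS is a \emph{holder} with probability $p$. A holder stores a fraction $c_0/(RM)$ of the file, in the form of random linear combinations \cite{Ho}.
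\item \emph{Serving set:} It consists of all BSs of rank at most $\tau_0M$ and all holders of rank at most $\tau_1M$.
\item \emph{Transmission:} The serving BS of rank $i$ uses rate $\min\{c_0,\sigma(i/M)\}/M$. Holders send stored combinations, and the others send a dummy message.
\item \emph{Reception:} The user performs SIC in rank order.
\end{itemize}

\begin{Lem}[Performance of the Proposed Scheme]\label{lem:ach}
With a vanishing back-off in its parameters, the scheme uses at most $M$ SIC stages and has successful transmission probability at least $\Pi(KM\varphi(R))-o(1)$.
\end{Lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The scheme changes form at $R_0$. For $R\ge R_0$, every BS is a holder and the $M$ strongest BSs serve. For $R<R_0$, we have $p<1$ and $\tau_0=1-2/\alpha$. The user then spends a fraction $1-2/\alpha$ of its stages on the strongest BSs, whatever they store, and the remaining fraction $2/\alpha$ on weaker holders. This split does not depend on $R$.

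\subsection{Converse}\label{sec:conv}

For sets $\A,\B$ of BSs, define
\[
C(\A,\B)=\ln\Big(1+\frac{1}{I(\B)}\sum_{i\in\B\setminus\A}g_i\Big).
\]
If the signals were uncorrelated, this would bound the rate available once the caches in $\A$ are revealed. We show that revealing a few more caches makes the bound valid for correlated signals.

Fix $\epsilon\in(0,1)$. Let $\A_0=\{i:t_i\le\epsilon\}$, $G_0=\sum_{i\notin\A_0}g_i$ and $k=\lceil\epsilon^{-2\beta-1}\rceil$. Given $E$, and independently of the files and phases, draw a sample $\J$ of $k$ i.i.d.\ BSs, choosing $i\notin\A_0$ with probability $g_i/G_0$. Since $G_0/M\to\epsilon^{-\gamma}/\gamma$ in probability, the event
\[
\Omega_0=\{I_M\ge M/(2\gamma),\ \ \epsilon^\beta G_0\le2\epsilon I_M\}
\]
holds w.h.p.

\begin{Lem}[Cut Bound for Correlated Signals]\label{lem:cut}
Fix any scheme, a request $n$, and a finite set $\A\supseteq\A_0$ determined by $E$. There are an event $\mathcal E_n$ with $\Pr[\mathcal E_n]\le\epsilon$ and a probability distribution $Q_n$ on file values, determined by $(E,\J,\psi)$ and $(Z_i)_{i\in\A\cup\J}$, such that on $\Omega_0\setminus\mathcal E_n$,
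\[
\Pr[\hat F_n=F_n\mid E,\J,\psi,F_1,\dots,F_N]\le\eta_L+e^{L(C(\A,\B_n)+3\epsilon)}Q_n(F_n).
\]
Here $\eta_L\in[0,1]$ depends only on $L$, $M$, $\epsilon$ and the gains, and $\eta_L\to0$ as $L\to\infty$.
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We use Lemma~\ref{lem:cut} together with a counting bound. Let $Z$ be a function of the files that takes at most $e^{L\lambda}$ values, and let each $Q_{n,z}$ be a probability distribution. For any set $\mathcal D$ of files,
\begin{equation}\label{eq:count}
\E\prod_{n\in\mathcal D}Q_{n,Z}(F_n)\le\sum_z\prod_{n\in\mathcal D}\E\,Q_{n,z}(F_n)\le e^{L(\lambda-|\mathcal D|R)} .
\end{equation}

The next lemma shows that if a file has too little storage on average, then every serving set has a small cut.

\begin{Lem}[Existence of a Small Cut]\label{lem:small}
Fix $R'>0$ with its parameters, and fix $\epsilon\in(0,1)$. Let $c_i\ge0$ be i.i.d.\ marks with $M\E c_i\le c(R')$. With probability at least $1-c(R')\sqrt\epsilon-o(1)$, uniformly in the law of the marks, every $\B$ with $|\B|\le M$ admits a finite set $\A\supseteq\A_0$ such that
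\[
\sum_{i\in\A}c_i+C(\A,\B)\le R'+2\sqrt\epsilon+2\nu\epsilon .
\]
\end{Lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Performance Analysis and Optimization of General Caching}

In this section, the caches may mix files and may depend on the user's location and channel magnitudes. We first consider arbitrary serving sets, and then service by the nearest BSs. Both converses use one cut for all requests.

\begin{Lem}[Common Cut]\label{lem:common}
Fix $u>0$ and $0\le C<R$. Suppose that a set $\A$, determined by the locations and fading magnitudes, satisfies $|\A|\le(u+o(1))M$ and $\sup_\B C(\A,\B)\le C+o(1)$ w.h.p., where $\B$ ranges over the permitted serving sets. Then the optimal successful transmission probability over general placements is at most $\Pi\big(KMuR/(R-C)\big)+o(1)$.
\end{Lem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\subsection{Arbitrary Serving Sets}

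Let $y_1\in(0,1)$ solve $y^\gamma(1+y)=1$, and let $R_1=\gamma(1-\ln y_1)$.

\begin{Thm}[Gain of General Placement]\label{thm:gen}
For every $\alpha>2$ and $R>0$, as $M\to\infty$,
\[
\Pi\big(KM\varphi(R)\big)-o(1)\le q^{\rm g}\le\Pi\big(\beta^{1/\gamma}KM\varphi(R)\big)+o(1),
\]
where $\beta^{1/\gamma}<e$. If $R\ge R_1$, then
\[
q^{\rm g}=\Pi\Big(KM\frac R\gamma e^{1-R/\gamma}\Big)+o(1)=q^{\rm d}+o(1).
\]
\end{Thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

For $R\ge R_1$, therefore, coding across files, coordinated placement and joint decoding bring no asymptotic gain over the scheme of Section~\ref{sec:ach}. For $R<R_1$, we do not determine $q^{\rm g}$ exactly.

\begin{Rem}[Other Fading Laws]
The proofs of Theorems~\ref{thm:dec} and~\ref{thm:gen} use only the law of $(t_i)$ and the uniform phases. Both theorems hold, with the same $\varphi$, for any i.i.d.\ circularly symmetric fading with $0<\E|h_i|^{4/\alpha}<\infty$.
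\end{Rem}

\subsection{Service by the Nearest BSs}

For $\zeta\ge0$, define
\[
m(\zeta)=\int_0^1e^{-\zeta t^\beta}dt,\qquad
C_0(\zeta)=\ln\Big(1+\gamma\int_0^1\frac{1-(1+\zeta t^\beta)e^{-\zeta t^\beta}}{t^\beta}\,dt\Big),\qquad
c^{\rm n}(R)=\max_{\zeta\ge0}\frac{R-C_0(\zeta)}{m(\zeta)} .
\]
Since $C_0$ increases continuously from $0$ to $\infty$, the maximum is attained and $R\le c^{\rm n}(R)<\infty$.

\begin{Thm}[Optimal Service by the Nearest BSs]\label{thm:near}
For every $\alpha>2$ and $R>0$, as $M\to\infty$,
\[
q^{\rm n}=\Pi\big(KMR/c^{\rm n}(R)\big)+o(1).
\]
This value is achieved by a decentralized random linear placement and joint decoding, with no fading information at the BSs.
\end{Thm}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

As $R\to0$, we have $R/c^{\rm n}(R)\to1$, which agrees with the $KM$ files found in \cite{JC} for vanishing file size. At a fixed file rate, however, the designs of \cite{JC} cannot use a large $M$. They split a file into $m$ subfiles and must decode each of the $m$ nearest BSs, in distance order, at rate $R/m$.

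\begin{Lem}[Saturation of the Earlier Designs]\label{lem:sat}
There is $\kappa=\kappa(\alpha,R)<\infty$ such that the coded and uncoded designs of \cite{JC} have successful transmission probability at most $\Pi(\lceil\kappa K\rceil)$, for every $M$ and every choice of their parameters.
\end{Lem}
\begin{IEEEproof}
See Appendix H.
\end{IEEEproof}

\section{Numerical Results}

We evaluate the limits at $\alpha=4$. Here $R_0=1+\ln\frac43\approx1.288$, $R_1=1+\ln\frac{1+\sqrt5}2\approx1.481$ and $\beta^{1/\gamma}=2$. For $R\ge R_0$, we have $\varphi(R)=Re^{1-R}$. For $R\le R_0$, i.e., $y\le\frac12$,
\[
R=\frac{2y^2}{1-y}-\ln(1-y^2),\qquad p=\frac y{1-y},\qquad c(R)=\frac{8y^3}{1-y^2}.
\]
These formulas give the following values.
\begin{center}
\begin{tabular}{c|cccccc}
$R$ (nats)&0.032&0.141&0.451&1.288&2&3\\\hline
$p$&1/9&1/4&1/2&1&1&1\\
$\varphi(R)$&3.99&2.11&1.35&0.966&0.736&0.406
\end{tabular}
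\end{center}
Most of the comparisons in \cite{JC} use $R=0.2\ln2\approx0.139$, which is close to the second entry. At this rate, the proposed scheme places each cached file at about a quarter of the BSs, and delivers about $2.1KM$ files as $M\to\infty$. For a library of $N=2KM$ equally popular files, its successful transmission probability thus tends to one. By Lemma~\ref{lem:sat}, that of the earlier designs tends to zero.

\section{Conclusion}

For large SIC capability, we determined the optimal successful transmission probability of decentralized caching at every file rate. We did the same for unrestricted caching at rates above $R_1$, and at every rate under service by the nearest BSs. In each case, the network acts as one cache whose size is an explicit multiple of $KM$. The results are asymptotic in $M$ and concern a single user, with no thermal noise and no phase feedback. The exact unrestricted optimum below $R_1$ remains open, within a factor of $\beta^{1/\gamma}$ in the number of files.

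\section*{Appendix A: Proof of Lemma~\ref{lem:ach}}

First, we compute the size of the serving set and the total useful rate. By \eqref{eq:par}, $pb=p+(1-p)y$. Hence
\begin{equation}\label{eq:size}
\tau_0+p(\tau_1-\tau_0)=1 .
\end{equation}
Let $u=(\theta/b)^{1/\gamma}\le1$ and $n_0=p+(1-p)y^{-\gamma}$. Then $uz_0=b$, $\theta u^{-\beta}=z_0$, and
\begin{equation}\label{eq:n0}
pu^{-\gamma}+(1-p)y^{-\gamma}=\frac{pb+(1-p)(y^{-\gamma}-y)}{\theta}=\frac{n_0}\theta .
\end{equation}
The second formula for $\sigma$ is valid on $[u\tau_1,\tau_1]$. Indeed, the two formulas agree if $p=1$. If $p<1$, then $u^\gamma=(1-y^\beta)/(\beta(1-y))\ge y^\gamma$ by the mean value theorem, so $u\tau_1\ge\tau_0$. The function $\sigma$ is continuous and decreasing, and \eqref{eq:n0} gives $\sigma(u\tau_1)=\gamma\theta/(\tau_1u^\beta n_0)=\nu z_0=c_0$. Therefore
\begin{equation}\label{eq:sum}
p\int_0^{\tau_1}\min\{c_0,\sigma(t)\}\,dt=pu\tau_1\nu z_0+\ln\frac{pu^{-\gamma}+(1-p)y^{-\gamma}}{n_0}=\nu-\ln\theta .
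\end{equation}

Next, let ${\rm SIR}_i$ be the signal-to-interference ratio of serving BS $i$ after the stronger serving BSs are cancelled. We claim that for each $\epsilon>0$, w.h.p.,
\begin{equation}\label{eq:sir}
M\,{\rm SIR}_i\ge(1-\epsilon)\min\{c_0,\sigma(i/M)\}\quad\text{for all serving }i .
\end{equation}
Write $t_i=\Gamma_i/M$, where $(\Gamma_i)$ is a unit-rate PPP. Almost surely $\Gamma_i/i\to1$, and so $ig_i/I_i\to\gamma$. For $i\le\tau_0M$, we have ${\rm SIR}_i=g_i/I_i$, which does not depend on $M$. Thus \eqref{eq:sir} holds for all such $i$ beyond an almost surely finite index, and it holds for the earlier ones once $M$ is large.

For $i=\lceil tM\rceil$ with $t\in[\tau_0,\tau_1]$, the remaining interference comes from the holders of rank above $i$ and the non-holders of rank above $\tau_0M$. By \eqref{eq:camp}, this interference divided by $M$ tends in probability to $(pt^{-\gamma}+(1-p)\tau_0^{-\gamma})/\gamma$. Also $g_i\to t^{-\beta}$. Both quantities are monotone in $t$ and have continuous limits, so the convergence is uniform. Their ratio tends to $\sigma(t)$, which proves \eqref{eq:sir}.

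Finally, we specify the back-off. Choose $R''>R$ and $\epsilon>0$ with $(1-2\epsilon)R''>R$. Run the scheme with the parameters of rate $R''$, with $M'=\lfloor(1-\epsilon)M\rfloor$ in place of $M$, and with all transmission rates multiplied by $1-2\epsilon$. A holder stores $s=c_0/(RM')$ files' worth of independent uniform binary combinations of the file's bits. Let $D=\min\{N,\lfloor(K/s-1)/p\rfloor\}$. Each BS holds a uniformly random subset of the top $D$ files, whose size is $\lfloor pD\rfloor$ or $\lceil pD\rceil$ and has mean $pD$. This respects the cache size, and each of these files is held with probability $p$.

Consider a request for one of these files. The following hold w.h.p.
\begin{itemize}
\item The serving set has at most $M$ members, by \eqref{eq:size}. (Otherwise we declare a failure.)
\item Every rate is strictly below $\ln(1+{\rm SIR}_i)$, by \eqref{eq:sir}.
\item The rates of the serving holders sum to more than $R$, by \eqref{eq:sum}.
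\end{itemize}
On these events, with independent Gaussian codebooks, all SIC stages succeed with probability tending to one as $L\to\infty$ \cite{EK}. The number of combinations received exceeds $S$ by a positive multiple of $L$, so they determine the file with probability tending to one. The scheme therefore achieves $\Pi(D)-o(1)$. Letting $R''\downarrow R$ and $\epsilon\downarrow0$, and using \eqref{eq:Pi}, proves the lemma.

\section*{Appendix B: Proof of Lemma~\ref{lem:cut}}

Condition on $E$ and the files. Write $\B=\B_n$, $I=I(\B)$ and $G=\sum_{i\in\B\setminus\A}g_i$. Let $\mathbf v_i=\sqrt{g_i/L}\,\mathbf x_i$ for $i\in\B\setminus\A$, and $\mathbf v_i=0$ otherwise. Thus $\|\mathbf v_i\|^2\le g_i$. With $\mathbf U=\sum_ie^{\mathrm j\psi_i}\mathbf v_i$, we have
\[
\mathbf Y=\mathbf Y_0+\sqrt L\,\mathbf U+\mathbf V,
\]
where $\mathbf Y_0$ is the contribution of $\B\cap\A$. Let $\mathsf P$ be the orthogonal projection onto the orthogonal complement of the span of $\{\mathbf v_i:i\in\J\}$. Let $k'\le k$ be the dimension of that span.

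First, we bound $\|\mathsf P\mathbf U\|$. Counting $\J$ with multiplicity, put
\[
\Sigma=\sum_i\mathbf v_i\mathbf v_i^*,\qquad\hat\Sigma=\frac{G_0}k\sum_{i\in\J}\frac{\mathbf v_i\mathbf v_i^*}{g_i}.
\]
The matrix $\hat\Sigma$ is an average of $k$ i.i.d.\ matrices with mean $\Sigma$ and Frobenius norm at most $G_0$. Hence $\E\|\Sigma-\hat\Sigma\|_F^2\le G_0^2/k$. Since $\mathsf P\hat\Sigma\mathsf P=0$, it follows that $\E\|\mathsf P\Sigma\mathsf P\|_F^2\le G_0^2/k$.

The variables $e^{\mathrm j(\psi_i-\psi_l)}$, $i\ne l$, are centered and orthonormal. Given $\J$, the variable $\|\mathsf P\mathbf U\|^2$ therefore has mean $\sum_i\|\mathsf P\mathbf v_i\|^2\le G$ and variance
\[
\sum_{i\ne l}|\langle\mathsf P\mathbf v_i,\mathsf P\mathbf v_l\rangle|^2\le\|\mathsf P\Sigma\mathsf P\|_F^2 .
\]
By Chebyshev's inequality, the event $\mathcal E_n=\{\|\mathsf P\mathbf U\|^2>G+\epsilon^\beta G_0\}$ has probability at most $1/(k\epsilon^{2\beta})\le\epsilon$.

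Next, condition also on $\J$ and $\psi$. Let $\rho=I+G+\epsilon^\beta G_0$, and define the reference law
\[
\mathcal{CN}\big(\mathbf Y_0,\ \rho\,\mathsf P+LI(\mathsf I-\mathsf P)\big).
\]
It is determined by $(E,\J,\psi)$ and the caches in $\A\cup\J$. Let $Q_n$ be the distribution of the decoder's output when its input has this law. The log-likelihood ratio of the true law to the reference law, evaluated at $\mathbf Y$, is
\[
\Lambda=(L-k')\ln\frac\rho I+k'\ln L-\frac{\|\mathbf V\|^2}I+\frac{\|\mathsf P(\sqrt L\mathbf U+\mathbf V)\|^2}\rho+\frac{\|(\mathsf I-\mathsf P)(\sqrt L\mathbf U+\mathbf V)\|^2}{LI}.
\]
The third term has mean $-L$ and variance $L$. Outside $\mathcal E_n$, we have $I+\|\mathsf P\mathbf U\|^2\le\rho$. The fourth term then has mean at most $L$ and variance at most $L(I^2+2I\|\mathsf P\mathbf U\|^2)/\rho^2\le L$. The last term is nonnegative and has mean at most $M^2g_1/I_M+1$.

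By the inequalities of Chebyshev and Markov, $\Pr[\Lambda>L(\ln(\rho/I)+\epsilon)]\le\eta_L$, with $\eta_L$ as in the statement. On the complementary event, the true density is at most $e^{L(\ln(\rho/I)+\epsilon)}$ times the reference density. So the probability of correct decoding is at most $\eta_L+e^{L(\ln(\rho/I)+\epsilon)}Q_n(F_n)$. On $\Omega_0$, we have $\ln(\rho/I)\le C(\A,\B)+2\epsilon$, which proves the lemma.

\section*{Appendix C: Proof of Lemma~\ref{lem:small}}

All parameters in this appendix are those of rate $R'$. For $z\in[0,\infty]$ and $v\ge0$, define
\begin{equation}\label{eq:ell}
\ell(z,v)=\max\big\{\min\{z,\theta v\}-1,\ -(1-\theta)v\big\}.
\end{equation}
Then $-1\le\ell\le z$, $|\ell|\le v$, and $\ell$ is $1$-Lipschitz in $v$. The two branches correspond to a BS inside and outside the serving set.

First, we study $f(z)=\int_0^\infty\ell(z,t^{-\beta})\,dt$ for finite $z$. If $z\le\theta$, the first branch is the larger one exactly for $t\le((1-\theta)/(1-z))^\delta$, and there it equals $z-1$. If $z\ge\theta$, it is the larger one exactly for $t\le1$, and the minimum switches at $t=(\theta/z)^\delta$. Integration gives
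\[
\frac\gamma\beta f(z)=\begin{cases}-y(1-z)^{1-\delta},&z\le\theta,\\ \theta^\delta z^{1-\delta}-1,&z\ge\theta .\end{cases}
\]
Thus $f$ is convex on $[0,\theta]$ and concave on $[\theta,\infty)$. We have $z_0\ge1$ and $\theta^\delta z_0^{1-\delta}=b$. The tangent at $z_0$ gives, for $z\ge\theta$,
\begin{equation}\label{eq:tan}
\frac\gamma\beta f(z)\le\delta b-1+(1-\delta)\,b\,\frac z{z_0}.
\end{equation}
This inequality also holds at $z=0$, because $b\ge\beta(1-y)$. By convexity, it holds on $[0,\theta]$ as well. The right side of \eqref{eq:tan} vanishes at $z=pz_0$. This is clear if $b=p=1$, and otherwise $\delta b-1=-y$ and $(1-\delta)pb=y$.

Put $z_i=Mc_i/\nu$ for $i\ge1$, so that $\E z_i\le pz_0$. By \eqref{eq:tan} and a change of variable,
\begin{equation}\label{eq:scale}
\int_0^\infty\E\,\ell(z_1,\xi t^{-\beta})\,dt=\xi^\delta\,\E f(z_1)\le0\qquad\text{for every }\xi>0 .
\end{equation}

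Next, fix any $\B$ with $|\B|\le M$. Let $v_i=g_i/I(\B)$, so that $\sum_{i\notin\B}v_i=1$. Take
\[
\A=\A_0\cup\{i\in\B:c_i\le\theta v_i\},\qquad\Delta=\sum_{i\in\A_0}c_i,\qquad\xi=\frac M{\nu I(\B)} .
\]
We use $\ln x\le\theta x-1-\ln\theta$, then $|\B|\le M$, and then \eqref{eq:R} and \eqref{eq:ell}:
\begin{align*}
\sum_{i\in\A}c_i+C(\A,\B)
&\le\Delta+\sum_{i\in\B}\min\{c_i,\theta v_i\}-(1-\theta)-\ln\theta\\
&\le\Delta+\nu-\ln\theta+\sum_{i\in\B}\Big(\min\{c_i,\theta v_i\}-\frac\nu M\Big)-\sum_{i\notin\B}(1-\theta)v_i\\
&\le\Delta+R'+\frac\nu M\sum_i\ell(z_i,\xi g_i)\\
&\le R'+2\Delta+\nu X(\xi),\qquad\text{where } X(\xi)=\frac1M\sum_{i\notin\A_0}\ell(z_i,\xi g_i).
\end{align*}
The last step uses $\ell\le z$. The serving set now enters only through the number $\xi$, and $\xi\le2\gamma/\nu$ on $\Omega_0$.

Finally, we bound $X$ and $\Delta$. For fixed $\xi$, \eqref{eq:scale} and $\ell\ge-1$ give $\E X(\xi)\le\epsilon$. By \eqref{eq:camp} and $|\ell|\le v$, the variance of $X(\xi)$ is at most $\xi^2\epsilon^{1-2\beta}/M$. Moreover, $X$ is Lipschitz with constant $G_0/M$, which is at most $2\epsilon^{-\gamma}/\gamma$ w.h.p. Chebyshev's inequality on a fixed finite grid shows that w.h.p.\ $X(\xi)\le2\epsilon$ for all $\xi\in(0,2\gamma/\nu]$. None of these estimates depends on the law of the marks. Also $\E\Delta\le\epsilon c(R')$, so $\Pr[\Delta>\sqrt\epsilon]\le c(R')\sqrt\epsilon$. The lemma follows.

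\section*{Appendix D: Proof of Theorem~\ref{thm:dec}}

The lower bound is Lemma~\ref{lem:ach}. For the upper bound, fix $0<R'<R$, and let $\nu$ be the parameter of rate $R'$. Take $\epsilon$ so small that $R'+2\sqrt\epsilon+(2\nu+5)\epsilon\le R$. In a given decentralized scheme, call file $n$ \emph{light} if $MR\,\E s_n(\omega_1)\le c(R')$. By the cache constraint, at most $KMR/c(R')$ files are not light.

Let file $n$ be light, and put $c_i=Rs_n(\omega_i)$. Let $\A$ be the set constructed in Appendix C for $\B_n$. The sample $\J$ is independent of the types, so $\E\sum_{i\in\J}c_i\le kc(R')/M$. Hence $\sum_{i\in\J}c_i\le\epsilon$ w.h.p. By Lemma~\ref{lem:small}, except with probability $c(R')\sqrt\epsilon+o(1)$, the event $\Omega_0$ holds and
\[
\sum_{i\in\A\cup\J}c_i+C(\A,\B_n)+3\epsilon\le R-\epsilon .
\]
These events are determined by $(E,\J)$.

Given $(E,\J,\psi)$ and the other files, the caches in $\A\cup\J$ are a function of $F_n$ with at most $\exp(L\sum_{i\in\A\cup\J}c_i)$ values. Lemma~\ref{lem:cut} and \eqref{eq:count}, with $\mathcal D=\{n\}$, now yield
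\[
\Pr[\hat F_n=F_n]\le\epsilon+c(R')\sqrt\epsilon+o(1)+\E\eta_L+e^{-L\epsilon}.
\]
The right side does not depend on the scheme or on $n$, and $\E\eta_L\to0$ as $L\to\infty$ by dominated convergence. Therefore
\[
q^{\rm d}\le\Pi\big(KMR/c(R')\big)+\epsilon+c(R')\sqrt\epsilon+o(1).
\]
Let $\epsilon\downarrow0$ and then $R'\uparrow R$. The continuity of $c$ and \eqref{eq:Pi} give the theorem.

\section*{Appendix E: Proof of Lemma~\ref{lem:common}}

Fix $\epsilon\in(0,1)$ with $C+5\epsilon<R$. W.h.p., the event $\Omega_0$ holds, $|\A\cup\A_0\cup\J|\le(u+2\epsilon)M$, and $C(\A\cup\A_0,\B_n)\le C+\epsilon$ for all $n$. Condition on such a value of $(E,\J)$ and on $\psi$. Apply Lemma~\ref{lem:cut} to every request, with the same set $\A\cup\A_0$.

Call file $n$ \emph{listed} if $Q_n(F_n)\ge e^{-L(C+5\epsilon)}$. Outside $\mathcal E_n$, a file that is not listed is decoded with probability at most $\eta_L+e^{-L\epsilon}$.

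All the $Q_n$ are determined by the same caches, which together take at most $e^{LRKM(u+2\epsilon)}$ values. By \eqref{eq:count} and Markov's inequality, the probability that at least $D$ files are listed is at most
\[
\binom ND\exp\Big(L\big[RKM(u+2\epsilon)-D(R-C-5\epsilon)\big]\Big).
\]
This tends to zero as $L\to\infty$ if $D$ is the least integer greater than $KM(u+2\epsilon)R/(R-C-5\epsilon)$. Fewer than $D$ files have total popularity at most $\Pi(D)$. The optimal successful transmission probability is thus at most $\Pi(D)+\epsilon+o(1)$. Letting $\epsilon\downarrow0$ and using \eqref{eq:Pi} proves the lemma.

\section*{Appendix F: Proof of Theorem~\ref{thm:gen}}

The lower bound follows from $q^{\rm g}\ge q^{\rm d}$, and $\beta^{1/\gamma}=(1+\gamma)^{1/\gamma}<e$. Since $(1-\delta)^{-\gamma}\ge1+\gamma\delta=2-\delta$, we have $y_1\ge1-\delta$. At $y=y_1$, we have $\theta=y_1^\gamma$ and $\nu=\gamma$. Hence $R\ge R_1$ is equivalent to $y\ge y_1$, and $R_1\ge R_0$.

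First, we construct a common cut. With the parameters of rate $R$, define
\[
(r,w)=\begin{cases}\big((1+y)^{-1/\gamma},\ (1+y-r)^{-1}\big),&y<y_1,\\ \big(\theta^{1/\gamma},\ 1\big),&y\ge y_1 .\end{cases}
\]
Then $y<r<1$ in the first case, and $r\le y$ in the second. From \eqref{eq:ell},
\[
\int_r^\infty\ell(\infty,t^{-\beta})\,dt=\frac{\theta r^{-\gamma}-\beta}\gamma+r,\qquad
\int_0^r\ell(0,t^{-\beta})\,dt=\begin{cases}\big((1-\theta)r^{-\gamma}-\beta y\big)/\gamma,&r\ge y,\\-r,&r\le y .\end{cases}
\]
In both cases, the two integrals sum to $-1/w$.

Let $u=wr$, $\xi=w^\beta$ and $\A=\{i:t_i\le u\}$. Put $z_i=0$ for $i\in\A$, and $z_i=\infty$ otherwise. For every $\B$ with $|\B|\le M$,
\[
\frac\xi M\Big(\theta\sum_{i\in\B\setminus\A}g_i-(1-\theta)I(\B)\Big)\le1+\frac1M\sum_i\ell(z_i,\xi g_i).
\]
The right side does not depend on $\B$. By \eqref{eq:camp}, it has mean $1+w\cdot(-1/w)=0$ and variance $O(1/M)$. Since $I(\B)\ge I_M\ge M/(2\gamma)$ w.h.p., we obtain $\sup_\B C(\A,\B)\le-\ln\theta+o(1)$ w.h.p. Also $|\A|/M\to u$ in probability. Lemma~\ref{lem:common} and \eqref{eq:R} give
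\[
q^{\rm g}\le\Pi(KMuR/\nu)+o(1)=\Pi\big(upz_0\cdot KM\varphi(R)\big)+o(1).
\]

It remains to bound $upz_0$. There are three cases.

(i) If $y\ge y_1$, then $p=1$ and $z_0=\theta^{-1/\gamma}$, so $upz_0=1$.

(ii) If $y<y_1$ and $y\le1-\delta$, then $u=1/\big((1+y)^{\beta/\gamma}-1\big)\le\gamma/(\beta y)$ and $pz_0=(\beta y/\gamma)(b/\theta)^{1/\gamma}$. Since $b/\theta=\beta(1-y)/(1-y^\beta)\le\beta$, we get $upz_0\le\beta^{1/\gamma}$.

(iii) If $1-\delta<y<y_1$, then $y^\beta\le y/(1+y)$, so $\theta\ge1/(1+y)$. Hence $pz_0=\theta^{-1/\gamma}\le1/r$ and $upz_0\le w$. The function $w$ decreases with $y$. At $y=1-\delta=\gamma/\beta$, the bound on $u$ in (ii) gives $w\le1/r=(1+\gamma/\beta)^{1/\gamma}\le\beta^{1/\gamma}$.

Both claims of the theorem follow.

\section*{Appendix G: Proof of Theorem~\ref{thm:near}}

In this appendix, label the BSs by distance, and let $\B^\circ$ be the set of the $M$ nearest. Up to a common factor, the gains are $H_j\tilde t_j^{-\beta}$, where $(\tilde t_j)$ is a PPP of rate $M$ and the $H_j$ are i.i.d.\ unit exponentials. Let $\A_\zeta=\{j\in\B^\circ:H_j\tilde t_j^{-\beta}>\zeta\}$. We have $\tilde t_M\to1$ and $I(\B^\circ)/M\to1/\gamma$ in probability, and $\E[H_j\mathbf 1\{H_j\le x\}]=1-(1+x)e^{-x}$. By \eqref{eq:camp}, in probability,
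\begin{equation}\label{eq:near}
|\A_\zeta|/M\to m(\zeta),\qquad C(\A_\zeta,\B^\circ)\to C_0(\zeta).
\end{equation}
For $\B\subseteq\B^\circ$, we have $C(\A_\zeta,\B)\le C(\A_\zeta,\B^\circ)$. Lemma~\ref{lem:common}, applied at the $\zeta$ that attains $c^{\rm n}(R)$, proves the upper bound.

For the lower bound, fix $c'>c^{\rm n}(R)$ and let $s=c'/(RM)$. For each of the top $\lfloor K/s\rfloor$ files, every BS stores $sS$ independent uniform binary combinations. Each BS in $\B^\circ$ maps its stored string for the requested file to a codeword of its own Gaussian codebook. The decoder looks for the unique file value whose $M$ codewords are jointly typical with $\mathbf Y$.

Fix $\A\subseteq\B^\circ$, and consider the wrong file values whose stored strings agree with the true ones exactly at the BSs in $\A$. Their expected number is at most $e^{L(R-|\A|c'/M)}$. Their codewords outside $\A$ are independent of $\mathbf Y$ and of the true codewords. By the joint typicality lemma \cite{EK}, each such value passes the test with probability at most $e^{-L(C(\A,\B^\circ)-\epsilon)}$, where $\epsilon>0$ can be made arbitrarily small. The error probability therefore vanishes as $L\to\infty$ whenever
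\begin{equation}\label{eq:mincut}
\min_{\A\subseteq\B^\circ}\big(|\A|c'/M+C(\A,\B^\circ)\big)>R+\epsilon .
\end{equation}

Among sets of a given size, $C(\A,\B^\circ)$ is smallest for the strongest BSs. So it suffices to check the sets $\A_\zeta$. Choose $\bar\zeta$ with $C_0(\bar\zeta)>R$. For $\zeta\ge\bar\zeta$, we have $C(\A_\zeta,\B^\circ)\ge C(\A_{\bar\zeta},\B^\circ)\to C_0(\bar\zeta)$. On $[0,\bar\zeta]$, the convergence in \eqref{eq:near} is uniform by monotonicity, and
\[
c'm(\zeta)+C_0(\zeta)\ge R+(c'-c^{\rm n}(R))\,m(\bar\zeta).
\]
Thus \eqref{eq:mincut} holds w.h.p.\ for small $\epsilon$. Letting $c'\downarrow c^{\rm n}(R)$ and using \eqref{eq:Pi} proves the theorem.

\section*{Appendix H: Proof of Lemma~\ref{lem:sat}}

Label the BSs by distance, and write their gains, up to a common factor, as $H_j\Gamma_j^{-\beta}$ with $(\Gamma_j)$ a unit-rate PPP. Since $e^{R/m}-1\ge R/m$, a file with $m$ subfiles is delivered under either design only if
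\[
H_j\Gamma_j^{-\beta}\ge\frac Rm\sum_{l>m}H_l\Gamma_l^{-\beta}\qquad\text{for all }j\le m .
\]
Let $P_m$ be the probability of this event. Let $\Omega_m$ be the event that $\Gamma_{\lceil m/2\rceil}\ge m/4$, $\Gamma_{2m}\le4m$ and $\sum_{m<l\le2m}H_l\ge m/2$. It is independent of $H_1,\dots,H_m$. By Chernoff's bound, $\Pr[\Omega_m^c]$ decays exponentially in $m$.

On $\Omega_m$, delivery requires $H_j\ge16^{-\beta}R/2$ for all $\lceil m/2\rceil\le j\le m$. Hence $P_m\le\Pr[\Omega_m^c]+\exp(-16^{-\beta}Rm/4)$, and $\kappa=\sup_mmP_m$ is finite.

A file with $m$ subfiles occupies $1/m$ of a file in every cache. So the success probabilities of the individual files sum to at most $\kappa K$. Each is at most one, and thus their sum weighted by $(a_n)$ is at most $\Pi(\lceil\kappa K\rceil)$.

\end{document}
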